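\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of Channel Polarization under\\ Strongly Mixing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Qi and Wang on polar codes under additive noise with memory is corrected and given a short proof. For independent uniform binary inputs and stationary first-order Markov noise with $I(N_1;N_0)<\infty$, the average mutual information of the subchannels tends to $I(W)+I(N_1;N_0)-I(Y_0;Y_1^{\infty})$. The original formula contains one more term and is false unless the noise is memoryless. We then prove that the subchannels polarize for every stationary strongly mixing noise, Markov or not, and that this hypothesis cannot simply be dropped. The proof rests on one observation: given the sum of two bits, the posterior probabilities of their true values coincide. It needs no genie-aided channel, no Bhattacharyya recursion and no lower bound on the entropy of a sum. Finally, the Bhattacharyya parameters of the good subchannels are shown to decay at least polynomially when the mixing coefficients do.
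\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olar} codes \cite{arikan} turn $L$ uses of a binary-input channel $W$ into $L$ subchannels $W_L^{(i)}$. When the channel is memoryless, two facts explain why they work. The average mutual information (MI) of the subchannels equals $I(W)$, and as $L$ grows almost all of them become nearly perfect or nearly useless.

Noise with memory affects both facts. The average MI changes because one noise sample carries information about the others. The proof of polarization breaks down because the two blocks combined at each layer are dependent.

\c{S}a\c{s}o\u{g}lu \cite{sasoglu} proved polarization for a class of processes with finite memory. \c{S}a\c{s}o\u{g}lu and Tal \cite{st} simplified his proof and extended it to finite-alphabet $\psi$-mixing processes with $\psi_0<\infty$. Theirs is the closest earlier argument, and the simplest one we know of for channels with memory. Shuval and Tal \cite{shuval} obtained fast polarization at both extremes for finite-state models. Qi and Wang \cite{qw} considered real-valued Markov noise. Their main result \cite[Theorem 1, Corollaries 2 and 3]{qw} asserts that the subchannels polarize, and that both the average MI and the fraction of good subchannels tend to
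\begin{equation}\label{printed}
I(W)+I(N_1;N_0)-\tfrac12I(Y_1;Y_0)-I(Y_0;Y_1^{\infty}).
\end{equation}
Their derivation goes through a genie-aided channel and recursions for its MI and Bhattacharyya parameter.

\emph{That result cannot be proved as printed.} The term $\frac12I(Y_1;Y_0)$ in \eqref{printed} comes from a double count, and polarization can fail for non-ergodic Markov noise. We give counterexamples on both points and prove the corrected statement. The contributions are the following.
\begin{itemize}
\item \textbf{The MI gap:} For stationary Markov noise of any order $p$ with $I(N_1;N_{1-p}^0)<\infty$, the gap and its nonnegativity follow from expanding one divergence in two ways (Theorem~\ref{thm:gap}). No mixing or density assumption is needed.
\item \textbf{Polarization:} For stationary strongly mixing noise, polarization follows from one inequality (Lemma~\ref{lem:key} and Theorem~\ref{thm:pol}). From \cite{st} we borrow the entropy supermartingale, which adapts the martingale of \cite{arikan}, and the idea of comparing the first block with the third. The rest of that proof constructs conditionally independent surrogate bits, compares them with the true bits, bounds the entropy of their sum, and treats two cases. We replace all of this by Pinsker's inequality and the triangle inequality, under a weaker hypothesis.
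\end{itemize}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:mean} and~\ref{sec:pol} prove the two parts of the theorem, and the latter also discusses the polarization rate. Section~\ref{sec:ext} gives an extension, and Section~\ref{sec:concl} concludes.

\emph{Notations:} We write $X_a^b=(X_a,\dots,X_b)$ and $\|T\|=(\E T^2)^{1/2}$. Information is measured in bits, $h$ is the binary entropy function, and $\oplus$ is addition modulo 2.

\section{Preliminaries}\label{sec:prelim}
\subsection{Polar transform and noise model}
The channel is $Y_t=X_t+N_t$, $t\in\mathbb Z$. The inputs are independent uniform bits, and the noise is a real stationary process independent of them. Other signal amplitudes are covered by rescaling. We put $I(W)=I(X_1;Y_1)$.

For $L=2^l$, let $U_1^L$ be the polar transform \cite{arikan} of $X_1^L$, which is a bijection of $\{0,1\}^L$. The subchannel $W_L^{(i)}$ has input $U_i$ and output $(U_1^{i-1},Y_1^L)$. By the chain rule,
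\begin{equation}\label{chain}
\sum_{i=1}^LI(W_L^{(i)})=I(X_1^L;Y_1^L).
\end{equation}

Fix $L$ and $i$, and cut time into consecutive blocks of length $L$. Let $A_j$ and $R_j$ be the input and output of the $i$-th subchannel formed from block $j$. The sequence $(A_j,R_j)$ is stationary. By the recursive definition of the transform, up to a relabeling of outputs,
\begin{equation}\label{rec}
W_{2L}^{(2i-1)}:\ A_1\oplus A_2\to(R_1,R_2),\qquad
W_{2L}^{(2i)}:\ A_2\to(R_1,R_2,A_1\oplus A_2).
\end{equation}
Denote the conditional entropies of input given output by $H$ for $W_L^{(i)}$, and by $H^-$ and $H^+$ for the two channels in \eqref{rec}. Since conditioning reduces entropy,
\begin{equation}\label{super}
H^+\le H,\qquad H^-+H^+=H(A_1,A_2|R_1,R_2)\le2H.
\end{equation}

Let $M=\E[(-1)^{A_1}|R_1]$. The mean square error of this estimate is $d=\E[1-M^2]$, and the Bhattacharyya parameter of $W_L^{(i)}$ is $Z=\E\sqrt{1-M^2}$. The standard bounds $4x(1-x)\le h(x)\le2\sqrt{x(1-x)}$ \cite{topsoe}, taken at $x=(1-M)/2$, and Jensen's inequality give
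\begin{equation}\label{compare}
d\le H\le Z\le\sqrt d.
\end{equation}

\begin{definition}
\textit{The noise is strongly mixing if $\alpha(n)\to0$, where}
\[
\alpha(n)=\sup\big\{|\Pr[E\cap F]-\Pr[E]\Pr[F]|:\ E\in\sigma(N_{-\infty}^0),\ F\in\sigma(N_n^{\infty})\big\}.
\]
\end{definition}

Every stationary, aperiodic, Harris recurrent Markov chain is strongly mixing \cite[Sec.~3]{bradley}. This covers stationary irreducible aperiodic chains on a countable set. It also covers stationary Markov noise of any order with an everywhere positive transition density, such as Gaussian or Student noise.

If $g$ and $g'$ are $[0,1]$-valued functions of $(X_t,Y_t)_{t\le0}$ and $(X_t,Y_t)_{t\ge n}$, respectively, then
\begin{equation}\label{cov}
|\Cov(g,g')|\le\alpha(n).
\end{equation}
Indeed, averaging $g$ and $g'$ over their two independent sets of inputs preserves the covariance and leaves functions of the noise alone. Now write each of these as $\int_0^1\mathbf 1\{\,\cdot>s\}\,ds$. For $[-1,1]$-valued functions, the bound becomes $4\alpha(n)$.

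\subsection{Problems considered}
Let $B_1,B_2,\dots$ be independent fair bits, and set $i_0=1$ and $i_{l+1}=2i_l-1+B_{l+1}$. Then $i_l$ is uniform on $\{1,\dots,2^l\}$. Let $I_l$, $H_l=1-I_l$ and $Z_l$ be the parameters of $W_{2^l}^{(i_l)}$. We must compute $\lim\E I_l$ and show that $I_l$ converges to $0$ or $1$.

\section{Mean of $\{I_l\}$}\label{sec:mean}
Let $\Gamma(V_1^L)=D(P_{V_1^L}\|P_{V_1}\times\dots\times P_{V_L})$ be the total correlation \cite{watanabe}. By the chain rule for divergence, if the variables are split into groups, then $\Gamma$ equals the total correlation between the groups plus the total correlations within them. This holds in $[0,\infty]$ for arbitrary alphabets. For a stationary sequence, repeatedly splitting off the last variable, or else the first, gives
\begin{equation}\label{peel}
\Gamma(V_1^L)=\sum_{k=1}^{L-1}I(V_1;V_{1-k}^0)=\sum_{k=1}^{L-1}I(V_0;V_1^k).
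\end{equation}

\begin{lemma}\label{lem:tc}
\textit{For every stationary noise, $\Gamma(Y_1^L)\le\Gamma(N_1^L)$ and}
\begin{equation}\label{tc}
I(X_1^L;Y_1^L)+\Gamma(Y_1^L)=L\,I(W)+\Gamma(N_1^L).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The pair $(X_t,Y_t)$ is in bijection with $(X_t,N_t)$. The inputs are independent of each other and of the noise, so the total correlation between these $L$ pairs is $\Gamma(N_1^L)$. The inequality follows by data processing. Now consider the total correlation of the $2L$ variables $X_1^L,Y_1^L$. Grouping them into inputs and outputs gives the left side of \eqref{tc}, because $\Gamma(X_1^L)=0$. Grouping them into pairs gives the right side.
\end{IEEEproof}

\begin{theorem}\label{thm:gap}
\textit{Let the noise be stationary and Markov of order $p\ge1$, with $I(N_1;N_{1-p}^0)<\infty$. Then
\[
\lim_{L\to\infty}\frac1L\sum_{i=1}^LI(W_L^{(i)})=I(W)+I^{\dagger}(W),
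\]
where}
\begin{equation}\label{gap}
I^{\dagger}(W)=I(N_1;N_{1-p}^0)-I(Y_0;Y_1^{\infty})\ge0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
As $k$ grows, $I(N_1;N_{1-k}^0)$ increases to $I(N_1;N_{1-p}^0)$ by the Markov property, and $I(Y_0;Y_1^k)$ increases to $I(Y_0;Y_1^{\infty})$. By \eqref{peel}, these are also the limits of $\Gamma(N_1^L)/L$ and $\Gamma(Y_1^L)/L$. By Lemma~\ref{lem:tc}, the second limit is at most the first, hence finite. Divide \eqref{tc} by $L$ and use \eqref{chain}.
\end{IEEEproof}

\textbf{Remark 1:} The finiteness assumption loses nothing. If it fails, then \eqref{peel} and \eqref{tc} force $I(Y_0;Y_1^{\infty})=\infty$, and both \eqref{printed} and \eqref{gap} are undefined. When differential entropies are finite, \eqref{tc} is the textbook fact that the MI of an additive channel is the output entropy minus the noise entropy.

\textbf{Remark 2:} In \cite[Eq.~(A.6)]{qw}, a recursion is stopped at blocks of length two, but its correction terms are summed down to length one. Thus $\frac L2I(Y_0;Y_1)$ is subtracted twice. By Theorem~\ref{thm:gap}, formula \eqref{printed} is right only if $Y_0$ and $Y_1$ are independent. The characteristic function of $X_0$ has isolated zeros, so this happens only if $N_0$ and $N_1$ are independent. For first-order Markov noise, that means no memory.

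All our examples use one construction. Let $Q_t$ be a stationary Markov chain on a countable set. Assign to each state $k$ an interval of length $K_k\ge1$, with the intervals at mutual distance greater than $1$. Given the states, draw the $N_t$ independently and uniformly from the intervals of the $Q_t$. This noise is first-order Markov, and $I(N_1;N_0)=I(Q_1;Q_0)$. The output reveals the state. In state $k$, it reveals the input with probability $1/K_k$ and otherwise erases it.

\begin{example}\label{ex:formula}
\textit{Take two states with $K_0=K_1=1$, switching with probability $1/4$. Every subchannel is perfect and $I(W)=1$, so the gap is $0$. Here $I(Y_1;Y_0)=I(Y_0;Y_1^{\infty})=I(N_1;N_0)=1-h(1/4)$. Formula \eqref{gap} gives $0$, whereas \eqref{printed} gives a gap of about $-0.094$.}
\end{example}

\section{Limits of $\{I_l\}$ and $\{Z_l\}$}\label{sec:pol}
\subsection{Convergence to the extremes}
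The next lemma says that a subchannel which gains little in the step $H\mapsto H^+$ is already nearly extremal, up to the mixing coefficient.

\begin{lemma}\label{lem:key}
\textit{For every stationary noise and all $L$ and $i$,}
\begin{equation}\label{key}
H^2(1-H)^2\le d(1-d)\le16\,(H-H^+)+4\alpha(L).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first inequality follows from $H^2\le d\le H$ in \eqref{compare}. For the second, put $\delta=H-H^+$ and
\[
S_j=(-1)^{A_j},\qquad M_j=\E[S_j|R_j],\qquad T_j=S_jM_j.
\]
Thus $(1+T_j)/2$ is the posterior probability of the true bit in block $j$. Both $\E T_j$ and $\E T_j^2$ equal $\E M_j^2=1-d$, so
\begin{equation}\label{var}
\Var T_j=d(1-d).
\end{equation}

Let $\mathcal G=\sigma(R_1,R_2,S_1S_2)$ and $M_j^+=\E[S_j|\mathcal G]$ for $j=1,2$. Since $S_1S_2$ is $\mathcal G$-measurable, we have $M_1^+=S_1S_2M_2^+$, that is,
\begin{equation}\label{same}
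S_1M_1^+=S_2M_2^+=:T^+.
\end{equation}
For the same reason, $H(S_1|\mathcal G)=H(S_2|\mathcal G)=H^+$. By Pinsker's inequality, two laws on $\{-1,1\}$ with means $a$ and $b$ have divergence at least $(a-b)^2/2$. Hence, for $j=1,2$,
\[
\|T^+-T_j\|^2=\|M_j^+-M_j\|^2\le2\,\E D\big(P_{S_j|\mathcal G}\,\big\|\,P_{S_j|R_j}\big)=2\big(H(S_j|R_j)-H(S_j|\mathcal G)\big)=2\delta.
\]

The triangle inequality gives $\|T_1-T_2\|\le2\sqrt{2\delta}$. By stationarity the same bound holds for $\|T_2-T_3\|$, so $\|T_1-T_3\|\le4\sqrt{2\delta}$. Blocks $1$ and $3$ are more than $L$ apart. Therefore \eqref{var} and \eqref{cov} yield
\[
32\delta\ge\|T_1-T_3\|^2=2d(1-d)-2\Cov(T_1,T_3)\ge2d(1-d)-8\alpha(L),
\]
which is the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:pol}
\textit{Let the noise be stationary and strongly mixing. Then $I_l$ converges almost surely to a $\{0,1\}$-valued limit $I_\infty$, and $Z_l\to1-I_\infty$ almost surely. For every $\epsilon\in(0,1)$,
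\[
\lim_{L\to\infty}\frac1L\big|\{i:I(W_L^{(i)})>1-\epsilon\}\big|=\bar I:=\lim_{L\to\infty}\frac1LI(X_1^L;Y_1^L).
\]
If the noise also satisfies the assumptions of Theorem~\ref{thm:gap}, then $\bar I=I(W)+I^{\dagger}(W)$.}
\end{theorem}
\begin{IEEEproof}
By \eqref{super}, $H_l$ is a bounded supermartingale, so it converges almost surely and in mean to some $H_\infty$. The step $H\mapsto H^+$ is taken with probability $1/2$. Averaging \eqref{key} over $i$ thus gives
\[
\E\big[H_l^2(1-H_l)^2\big]\le32\,\E|H_{l+1}-H_l|+4\alpha(2^l)\longrightarrow0.
\]
Hence $H_\infty\in\{0,1\}$ almost surely. By \eqref{compare}, $H_l\le Z_l\le\sqrt{H_l}$, so $Z_l\to H_\infty$. Finally, $\Pr[I_l>1-\epsilon]$ tends to $\Pr[I_\infty=1]=\lim\E I_l$, which equals $\bar I$ by \eqref{chain}.
\end{IEEEproof}

\textbf{Remark 3:} The proof shows that the posterior probability of the true bit becomes nearly constant, and by \eqref{var} the constant can only be $1$ or $1/2$. For independent samples, Ar{\i}kan \cite{varentropy} studied the related variance of the logarithm of this probability and showed that its average tends to zero.

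\textbf{Remark 4:} The Markov property was not used for polarization. It cannot replace the mixing assumption either, as the next example shows.

\begin{example}\label{ex:nonergodic}
\textit{Take two equally likely states with $K_0=1$ and $K_1=2$, and let the state never change. Then $I(N_1;N_0)=1$. Every subchannel is perfect in state $0$, and so has MI at least $1/2$. The average MI is $3/4$ for every $L$. Hence $I_l$ has no $\{0,1\}$-valued limit.}
\end{example}

\subsection{Polarization rate}
A separate result \cite[Theorem 3]{qw} states a polynomial upper bound on $Z_l$ for the good subchannels, and a positive lower bound with probability tending to one. Neither follows from the Markov model alone. The lower bound fails in Example~\ref{ex:formula}, where $Z_l=0$. The upper bound can fail even under strong mixing.

\begin{example}\label{ex:slow}
\textit{For $k\ge0$, let $\pi_k=2^{-k-1}$ and $K_k=2^{k^2}$. In state $k$, with probability $1/K_k$ redraw the state from the law proportional to $\pi_j/K_j$, and otherwise stay. This chain is irreducible, aperiodic and reversible with respect to $\pi$. The noise is therefore strongly mixing, with $I(N_1;N_0)\le H(Q_0)=2$ and $\bar I\ge I(W)\ge1/2$.}

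\textit{Take $k=\lceil\sqrt{l+2}\,\rceil$, so that $K_k\ge4L$. Given $Q_1=k$, all $L$ inputs are erased with probability at least $1-2L/K_k\ge1/2$, and then $M=0$. So every subchannel has $Z\ge2^{-k-2}=L^{-o(1)}$.}
\end{example}

The upper bound is restored by assuming a rate of mixing.

\begin{theorem}\label{thm:rate}
\textit{Let the noise be stationary with $\alpha(n)=O(n^{-a})$ for some $a>0$. Then there is $c>0$ such that $\Pr[Z_l\le L^{-c}]\to\bar I$.}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Extensions and Open Directions}\label{sec:ext}
\subsection{General inputs and channels}
The proofs of Lemma~\ref{lem:key} and of $H_\infty\in\{0,1\}$ use only stationarity and \eqref{cov}. They apply unchanged to any stationary strongly mixing process $(X_t,Y_t)$ with binary $X_t$, with $\alpha$ now its own mixing coefficient. The inputs may be biased and dependent, and the channel need not be additive. In this setting $H_l$ is defined as $H(U_i|U_1^{i-1},Y_1^L)$ at $i=i_l$. It converges almost surely to $0$ or $1$, the latter with probability $\lim H(X_1^L|Y_1^L)/L$. This contains \cite[Theorem 1]{st}, since the $\psi$-mixing condition assumed there implies strong mixing.

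\subsection{Open directions}
Ergodicity alone does not suffice in this general setting, by the periodic example of \cite[Theorem 4]{st}. We do not know the weakest sufficient condition. We have also not tried to optimize Theorem~\ref{thm:rate}. Under their stronger hypothesis, \c{S}a\c{s}o\u{g}lu and Tal obtain the bound $2^{-L^\beta}$ for every $\beta<1/2$ \cite[Theorem 2]{st}.

\section{Conclusion}\label{sec:concl}
For stationary Markov noise with $I(N_1;N_{1-p}^0)<\infty$, the corrected MI gap \eqref{gap} follows from regrouping one divergence. For stationary strongly mixing noise, polarization follows from the identity \eqref{same} and the inequalities of Pinsker and Minkowski. When both hypotheses hold, the fraction of good subchannels tends to $I(W)+I^{\dagger}(W)$.

\appendix[Proof of Theorem~\ref{thm:rate}]
As in \cite{at}, we first wait until the process is small and then exploit a contraction. Let $e_l$ be the error probability of the optimal decision on $W_{2^l}^{(i_l)}$. For any subchannel, $e=\E[1-|M|]/2$. Hence $e\le Z$ and $d\le4e$, and \eqref{compare} gives $Z\le2\sqrt e$.

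Three further layers combine eight blocks into eight subchannels. By \eqref{rec}, each of them observes $R_1,\dots,R_8$ and has as input a function of $A_1,\dots,A_8$. Deciding each $A_j$ from $R_j$ shows that $e_{l+3}\le8e_l$.

The last of the eight has input $A_8$ and also observes every $A_j\oplus A_8$. It can thus turn the decisions from blocks $1$, $3$ and $5$ into three votes for $A_8$. The majority is wrong only if two votes are, so \eqref{cov} gives $e_{l+3}\le3e_l^2+3\alpha(2^l)$ for this subchannel.

Let $\theta=1/20$, so that $\frac78\,8^\theta<1$. Choose $\eta>0$ with $\lambda:=\frac78\,8^\theta+\frac18(3\eta)^\theta<1$. Since $x\mapsto x^\theta$ is subadditive,
\[
\E\big[e_{l+3}^\theta\,\big|\,B_1^l\big]\le\lambda e_l^\theta+\alpha(2^l)^\theta\qquad\text{whenever }e_l\le\eta.
\]
Fix $l_0$. Let $G_l$ be the event that $e_j\le\eta$ for $l_0\le j\le l$, and put $u_l=\E[e_l^\theta\mathbf 1_{G_l}]$. For $l\ge l_0$ we get $u_{l+3}\le\lambda u_l+O(2^{-a\theta l})$. Therefore $u_l=O(L^{-\gamma})$ for any fixed $\gamma$ with $0<\gamma<\min\{a\theta,\frac13\log_2(1/\lambda)\}$.

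Set $c=\gamma/(3\theta)$, which does not depend on $l_0$. If $Z_l>L^{-c}$, then $e_l^\theta>4^{-\theta}L^{-2\gamma/3}$. By Markov's inequality, $\Pr[Z_l>L^{-c},\,G_l]=O(L^{-\gamma/3})$. It follows that
\[
\liminf_{l\to\infty}\Pr[Z_l\le L^{-c}]\ge\Pr[e_j\le\eta\text{ for all }j\ge l_0].
\]
By Theorem~\ref{thm:pol}, $e_j\to0$ with probability at least $\bar I$. So the right side has limit at least $\bar I$ as $l_0\to\infty$. Conversely, $\limsup\Pr[Z_l\le L^{-c}]\le\lim\Pr[Z_l<1/2]=\bar I$. \hfill$\blacksquare$

\end{document}
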